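# Sharp Nash-gap bounds and global convergence for cue-mediated chemotactic aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells that follow and modify a chemical cue can be viewed as players learning an equilibrium of a mean field game. Kato and Kobayashi showed that a nearly stationary state of such dynamics is an approximate Nash equilibrium, with an error inversely proportional to the smallest population density. For aggregated patterns, this error bound is of the order of the entire payoff. We remove the dependence on the smallest density. For aggregation rewards of strength $A$, the gain from a unilateral deviation is at most of order $\kappa[1+\log((1+\beta A)/\kappa)]$, where $\kappa\le1$ is the ratio of cue diffusion to cue modulation and $\beta$ is the inverse control weight. Under strong interaction, every aggregated stationary pattern attains this order. We also prove that the dynamics approach equilibrium from every initial state when cue modulation is fast and diffusion is weak. This holds for every smooth local reward, without contraction, monotonicity or uniqueness. A two-site example shows that slow modulation can prevent convergence.

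## I. Introduction

Chemotactic aggregation arises from feedback between cells and an attractant that they produce [1]. Kato and Kobayashi [2], building on Refs. [3,4], interpreted this feedback as learning in a stationary mean field game (SMFG), with the cue storing an estimate of the value function. The main mathematical support for this interpretation is their Proposition 3. It bounds the gain from a unilateral deviation in terms of the cue increment, the cue diffusion and the smallest population density.

That result leaves two difficulties. First, aggregation nearly empties part of the environment, so the bound deteriorates for the very patterns it is meant to describe. Bounds quadratic in the value or Bellman error are known in entropy-regularized reinforcement learning [5], including on-policy bounds for optimistic estimates [6]. They do not resolve this difficulty, because the Bellman error at a nearly empty vertex is as large as the reward itself.

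Second, the result does not show that the dynamics ever become nearly stationary. Analyses of two-timescale value learning rely on a unique attracting equilibrium or on contraction [7,8], whereas aggregation produces multiple equilibria. Results that allow multiple equilibria concern other processes: fictitious play [9], policy gradients in average-reward herding games [10], and forward–backward equilibrium flows [11]. For a related Keller–Segel model on graphs and graphons, Ref. [12] gives linear and weakly nonlinear stability analyses.

We address both difficulties for the unmodified discrete-time dynamics of Ref. [2]. Section III describes the results, and the Supplement gives precise statements and proofs.

## II. Model

### A. Formulation of the spatial patterning game

Agents move on a connected graph with vertex set $\mathcal S$, $n=|\mathcal S|\ge2$, maximum degree $d$ and Laplacian $L$. Their intrinsic policy is the lazy walk $p=I-\varepsilon L$, with $0<\varepsilon d<1$. Fix $0<\gamma<1$ and $\beta>0$. Against a density $\mu$, a policy $\pi$ earns

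$$
\mathcal J[\pi;\mu]=\mathbb E\sum_{t\ge0}\gamma^t\Big[r(s_t;\mu)-\frac1\beta\log\frac{\pi(s_{t+1}|s_t)}{p(s_{t+1}|s_t)}\Big],\qquad s_0\sim\mu .
$$

The pair $(\pi,\mu)$ is a $\delta$-Nash equilibrium if $\mu\pi=\mu$ and no policy improves this payoff by more than $\delta$.

### B. Coupled dynamics and the Nash gap

For a cue field $Z\in\mathbb R^{\mathcal S}$, define

$$
\ell(s)=\log\sum_{s'}p(s'|s)e^{\gamma Z(s')},\qquad
\pi[Z](s'|s)=p(s'|s)e^{\gamma Z(s')-\ell(s)} .
$$

Since $p$ is symmetric, $\pi[Z]$ is reversible, with unique invariant density

$$
\nu[Z](s)=e^{\gamma Z(s)+\ell(s)}/N,\qquad N=\sum_s e^{\gamma Z(s)+\ell(s)}. \tag{1}
$$

The Bellman residual is $b(Z,\mu)=\beta r(\cdot\,;\mu)+\ell-Z$. One step of the dynamics is

$$
Z^+=Z+\alpha\,\mu b-DLZ,\qquad \mu^+=\mu\pi[Z], \tag{2}
$$

where $0<\alpha\le1$, $D\ge0$, and $\mu b$ is the pointwise product. We write $\kappa=D/\alpha$ and measure individual optimality by the *Nash gap*

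$$
\delta(Z,\mu)=\sup_{\pi'}\mathcal J[\pi';\mu]-\mathcal J[\pi[Z];\mu].
$$

Proposition 3 of Ref. [2] states that

$$
\delta\le\delta_{\rm KK}:=\frac{2\left(\|Z^+-Z\|_\infty+D\|LZ\|_\infty\right)}{\beta(1-\gamma)\,\alpha\min_s\mu(s)} . \tag{3}
$$

## III. Results

### A. Aggregated patterns remain close to equilibrium

Without additional hypotheses, Eq. (3) can be supplemented by $\delta\le\gamma\beta\delta_{\rm KK}^2/8$ (Prop. 1). Our main estimate treats aggregation, where $\delta_{\rm KK}$ is large.

Let $r(s;\mu)=Af_s(\mu(s))$, where $f_s$ vanishes only at zero density (Assumption 1). This class contains the rewards simulated in Ref. [2]. For every $A\ge0$ and $0<\kappa\le1$, every stationary state satisfies

$$
\delta\le\frac C\beta\,\kappa\Big(1+\log\frac{1+\beta A}{\kappa}\Big), \tag{4}
$$

with $C$ independent of $A,\beta,\alpha,D$. The same bound holds at nearly stationary states (Prop. 2). It requires no lower bound on the density and no separation of timescales.

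Equation (4) is sharp on every graph. For large $A$, stationary states with a nearly empty vertex exist, and all of them satisfy the reverse inequality with another constant (Prop. 3). At these states $\delta_{\rm KK}$ is at least of order $A$. Thus Eq. (3) allows a loss of the order of the whole payoff, whereas the true relative loss at fixed $\kappa$ is of order $(\log A)/A$.

### B. Fast cue modulation drives every initial state toward equilibrium

Let the reward be any bounded smooth local function of density or, more generally, a gradient. Suppose $\alpha/\varepsilon$ exceeds a threshold determined by the graph, $\gamma$, $\beta$ and $r$. After a transient $t_0$, every trajectory satisfies

$$
\frac1T\sum_{t=t_0}^{t_0+T-1}\Big[\delta(Z_t,\mu_t)+\|\mu_t-\nu[Z_t]\|_2^2\Big]\le\frac{C}{T\min(\alpha,\varepsilon)}+C\kappa^2 \tag{5}
$$

for all $T\ge1$ (Prop. 4). Without diffusion, every limit point is an exact Nash equilibrium, and analytic rewards give a single limit. For generic rewards and weak diffusion, every trajectory converges to an $O(\kappa^2)$-Nash equilibrium.

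If a local reward has positive derivative and $\varepsilon$ is small, these conclusions hold for every ratio $\alpha/\varepsilon$.

### C. Slow cue modulation can prevent convergence

For general local rewards, the timescale condition cannot be dropped. Proposition 5 gives a Lasry–Lions monotone game with a unique equilibrium in which, under slow modulation, the density fails to converge from almost every initial state.

## IV. Summary and Discussion

We have determined the order of the Nash gap of aggregated stationary patterns and proved global convergence in games with multiple equilibria. Equation (4) holds because the large errors at nearly empty vertices are overestimates of value. Few agents visit these vertices, so correcting those errors gains little.

### A. Limits of the estimates

Our constants depend on the graph and are not optimized. In particular, we do not claim that the timescale threshold is met by the numerical parameters of Ref. [2]. Equation (4) does not cover rewards with a site-dependent exogenous offset, although Eq. (5) does. Only Prop. 1 is proved for density-dependent intrinsic movement.

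### B. Role of relative timescales

Stationary states depend on $\alpha$ and $D$ only through $\kappa$, so Eq. (4) applies equally to fast and slow modulation. Whether a stationary state is reached can depend on the timescales. Global convergence under slow modulation remains open for the single-peaked reward of Ref. [2].

## Supplement A. Theoretical analysis

Section a bounds the Nash gap by the Bellman residual. Sections b and c prove Eq. (4) and its sharpness. Sections d and e treat convergence.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $M=\max Z$, and $\operatorname{osc}Z=M-\min Z$. Positive constants $c,C$ may change from line to line.

### a. An exponential-moment bound on the Nash gap

The following estimate holds for any intrinsic policy, including a density-dependent one. Its quadratic consequence is in the spirit of Refs. [5,6]. The exponential form will be needed to handle large negative residuals.

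**Proposition 1 (Residual bound).** *Let $\pi=\pi[Z]$ and $\theta=\gamma/(1-\gamma)$, and let $\mathbb E_t$ denote averaging with respect to $\mu\pi^t$. At every state $(Z,\mu)$,*

$$
\beta\delta\le\frac1\theta\sum_{t\ge0}\gamma^t\log\mathbb E_t\,e^{\theta(b-\mathbb E_tb)} . \tag{S1}
$$

*In particular,*

$$
\delta\le\frac{\gamma\|b\|_\infty^2}{2\beta(1-\gamma)^2}\le\frac{\gamma\beta}{8}\,\delta_{\rm KK}^2 . \tag{S2}
$$

*Proof.* Take a policy $\pi'$ supported on the transitions of $p$, and put $k(s)=D_{\rm KL}(\pi'(\cdot|s)\|\pi(\cdot|s))$. Its one-step payoff, multiplied by $\beta$, is

$$
b(s)+Z(s)-\gamma Z(s')-\log\frac{\pi'(s'|s)}{\pi(s'|s)} .
$$

Telescoping gives

$$
\beta\mathcal J[\pi';\mu]=\langle\mu,Z\rangle+\sum_t\gamma^t\langle\mu\pi'^t,\,b-k\rangle . \tag{S3}
$$

The chain rule and data processing give $D_{\rm KL}(\mu\pi'^t\|\mu\pi^t)\le\sum_{j<t}\langle\mu\pi'^j,k\rangle$. Hence

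$$
\sum_t\gamma^tD_{\rm KL}(\mu\pi'^t\|\mu\pi^t)\le\theta\sum_t\gamma^t\langle\mu\pi'^t,k\rangle .
$$

The Gibbs variational inequality gives

$$
\langle\mu\pi'^t,b\rangle-\theta^{-1}D_{\rm KL}(\mu\pi'^t\|\mu\pi^t)\le\theta^{-1}\log\mathbb E_te^{\theta b}.
$$

Insert these two bounds into Eq. (S3) and subtract Eq. (S3) for $\pi'=\pi$. This proves Eq. (S1).

By Hoeffding's lemma, each logarithm in Eq. (S1) is at most $\theta^2\|b\|_\infty^2/2$. Equations (2) and (3) imply

$$
\|b\|_\infty\le\beta(1-\gamma)\delta_{\rm KK}/2, \tag{S4}
$$

and Eq. (S2) follows. ∎

### b. Nearly stationary states without a lower bound on the density

**Assumption 1.** *The reward is $r(s;\mu)=Af_s(\mu(s))$ with $A\ge0$. Each $f_s$ is continuous on $[0,1]$, positive on $(0,1]$, and satisfies $f_s(x)\le Cx^h$ for some $h\in(0,1]$. Moreover, $0<\kappa\le1$.*

In Secs. b and c, constants depend only on the graph, $\gamma$, $\varepsilon$ and $(f_s)$. Put

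$$
a=\beta A,\qquad\lambda=1+\log\frac{1+a}\kappa,\qquad f_0=\min_\mu\sum_s\mu(s)f_s(\mu(s))>0 .
$$

Fix $\eta>0$ such that every $f_s$ is at most $f_0/2$ on $[0,\eta]$. A vertex is *depleted* if $\mu(s)\le\eta$.

We call a state *nearly stationary* if

$$
\|Z^+-Z\|_\infty\le D,\qquad\tfrac12\nu[Z]\le\mu\le2\nu[Z]. \tag{S5}
$$

Every stationary state satisfies these conditions.

The definitions give $\gamma\min Z\le\ell\le\gamma M$ and $\ell\ge\gamma Z+\log(1-\varepsilon d)$. Consequently,

$$
ce^{-2\gamma(M-Z(s))}\le\nu(s)\le Ce^{-\gamma(M-Z(s))},\qquad b\ge\beta r-(1-\gamma)M-C. \tag{S6}
$$

**Lemma 1.** *Under Assumption 1, there is a constant $C_1$ such that every nearly stationary state has the following properties.*

*(i) $\operatorname{osc}Z\le C\lambda$, and at every vertex $b\ge-C(1+a)$ and $\mu|b|\le C\kappa\lambda$.*

*(ii) If $a\ge C_1\lambda$, then $b\le-af_0/4$ at every depleted vertex.*

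*(iii) At every vertex, $b\le C(1+\kappa\lambda)$.*

*Proof.* With $\xi=(Z^+-Z)/D$, Eq. (2) reads

$$
\mu b=\kappa(LZ+\xi),\qquad\|\xi\|_\infty\le1. \tag{S7}
$$

Order the vertices so that $Z(s_1)\le\dots\le Z(s_n)$. The sum of $-LZ$ over $\{s_1,\dots,s_j\}$ equals the sum of the increments of $Z$ along the edges leaving this set. For $j<n$ there is at least one such edge, so

$$
Z(s_{j+1})-Z(s_j)\le\sum_{i\le j}\Big(\xi(s_i)-\frac{\mu(s_i)b(s_i)}\kappa\Big). \tag{S8}
$$

(i) At $s_n$ we have $LZ\ge0$ and $\mu\ge c$, so $b(s_n)\ge-C$. Also $b(s_n)\le Ca-(1-\gamma)M$. Thus $M\le C(1+a)$, and Eq. (S6) gives $b\ge-C(1+a)$ everywhere.

If $Z(s_j)\le M-\lambda/\gamma$, then $\mu(s_i)\le C\kappa/(1+a)$ for all $i\le j$. The right side of Eq. (S8) is then at most $C$. Summing over these $j$ gives $\operatorname{osc}Z\le\lambda/\gamma+C$. The bound on $\mu|b|$ now follows from Eq. (S7).

(ii) Summing Eq. (S7) gives $\langle\mu,b\rangle\le n$. The function $b-\beta r=\ell-Z$ has oscillation at most $2\operatorname{osc}Z$. Therefore

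$$
b(s)-\beta r(s;\mu)\le\langle\mu,b-\beta r\rangle+C\lambda\le-af_0+C\lambda .
$$

At a depleted vertex $\beta r\le af_0/2$, which proves (ii) for large $C_1$.

(iii) For $a\ge C_1\lambda$, the claim follows from (i) and (ii). Otherwise $a\le C(1+\log(1/\kappa))$, and hence $a\kappa^h\le C$. Put $\zeta=Z-\min Z$ and $m_*=e^{(1+\gamma)\min Z}/N$. Equation (1) gives the identity

$$
b=\beta r+\log(\nu/m_*)-(1+\gamma)\zeta . \tag{S9}
$$

Since $r\ge0$ and $\log x\le x$,

$$
-\mu b\le\mu\log(m_*e^{2\zeta}/\nu)\le2m_*e^{2\zeta}.
$$

Suppose first that $2m_*\le\kappa e^{-4n^2}$. Whenever $\zeta(s_j)\le2n^2$, the right side of Eq. (S8) is at most $2n$. By induction, $\zeta(s_j)\le2n(j-1)$ for every $j$. Then $\mu\ge c$ by Eq. (S6), and (i) gives $|b|\le C\kappa\lambda$.

In the remaining case $m_*\ge c\kappa$. Fix $s$ and put $x=\mu(s)/\kappa$. Since $(LZ)(s)\le d\zeta(s)$, Eq. (S7) gives $xb(s)\le1+d\zeta(s)$. Equation (S9) gives

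$$
\zeta(s)\le\beta r(s;\mu)+\log\frac{\nu(s)}{m_*}-b(s)\le Cx^h+Cx-b(s).
$$

Thus $(x+d)b(s)\le C(1+x)$, and $b(s)\le C$. ∎

**Proposition 2 (Logarithmic optimality bound).** *Under Assumption 1, every nearly stationary state satisfies $\beta\delta\le C\kappa\lambda$. In particular, every stationary state gives a $(C\kappa\lambda/\beta)$-Nash equilibrium.*

*Proof.* Invariance of $\nu$ and Eq. (S5) give $\mu\pi^t\le2\nu\le4\mu$. By Lemma 1(i), $\mathbb E_t|b|\le C\kappa\lambda$ for all $t$.

If $\kappa\lambda\ge1$, Lemma 1(iii) gives $\log\mathbb E_te^{\theta b}\le C\kappa\lambda$ directly. If $\kappa\lambda<1$, it gives $b\le C$. Then $e^{\theta b}\le1+C|b|$, and the same bound follows. Each logarithm in Eq. (S1) is therefore at most $C\kappa\lambda$. ∎

### c. Sharpness at aggregated stationary states

**Proposition 3 (Matching lower bound).** *Under Assumption 1, there is a constant $C_2$ such that the following hold whenever $a\ge C_2\lambda$.*

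*(i) Every stationary state with a depleted vertex satisfies*

$$
c\kappa\lambda\le\beta\delta\le C\kappa\lambda,\qquad\delta_{\rm KK}\ge\frac{Af_0}{2(1-\gamma)} .
$$

*(ii) For every vertex $o$, there is a stationary state in which all other vertices are depleted.*

*Proof.* We choose $C_2\ge C_1$ last. Both $a$ and $\lambda\ge\log a$ are large when $C_2$ is large.

(i) The upper bound is Prop. 2. The bound on $\delta_{\rm KK}$ follows from Eq. (S4) and Lemma 1(ii). For the lower bound on $\delta$, we find a transition into a depleted vertex and let one agent avoid it.

At stationarity, $\mu=\nu$ and $\xi=0$. By Lemma 1, a depleted vertex has $\mu(s)\le C\kappa\lambda/a$. Equation (S6) then gives

$$
2\gamma(M-Z(s))\ge\lambda-\log\lambda-C\ge\lambda/2 .
$$

The other vertices, which include the maximizers of $Z$, satisfy $M-Z(s)\le C$. The two groups are thus separated by a cue gap of at least $c\lambda$. Apply Eq. (S8) across this gap and use $b\ge-Ca$. It follows that some depleted vertex has density at least $c\kappa\lambda/a$.

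At each depleted vertex $LZ<0$, so its highest neighbor has a strictly larger cue. The transition to this neighbor has probability at least $\varepsilon$. By stationarity, the density of the neighbor is at least $\varepsilon$ times that of the vertex.

Starting from the vertex just found, follow highest neighbors until the first step from a depleted vertex $s'$ to a nondepleted vertex $s$. This takes fewer than $n$ steps. Detailed balance shows that $q=\pi(s'|s)$ satisfies

$$
c\kappa\lambda/a\le q\le\mu(s')/\eta\le1/2 .
$$

Let $W=\sum_t\gamma^t\pi^tb$. Lemma 1(i),(ii) gives $\max b\le C\lambda$, so $W(s')\le-af_0/4+C\lambda$. By stationarity,

$$
|(\pi W)(s)|\le\frac{\langle\mu,|b|\rangle}{(1-\gamma)\mu(s)}\le C\lambda .
$$

Define $\pi'$ from $\pi$ by deleting the transition $s\to s'$ and renormalizing row $s$. Substituting $b=W-\gamma\pi W$ into Eq. (S3) gives

$$
\beta\big(\mathcal J[\pi';\mu]-\mathcal J[\pi;\mu]\big)=\sum_t\gamma^t\big\langle\mu\pi'^t,\ \gamma(\pi'-\pi)W-k\big\rangle .
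$$

The function being averaged vanishes away from $s$. At $s$ it equals

$$
\frac{\gamma q}{1-q}\big[(\pi W)(s)-W(s')\big]+\log(1-q)\ge q\Big(\frac{\gamma af_0}8-2\Big)\ge c\kappa\lambda .
$$

All terms of the sum are nonnegative, and the term $t=0$ gives $\beta\delta\ge c\eta\kappa\lambda$.

(ii) It suffices to find a suitable zero of $F(Z)=\nu\,b(Z,\nu)-\kappa LZ$, where $\nu=\nu[Z]$. We use the Poincaré–Miranda theorem [13]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces.

Let $\psi(o)=0$ and $L\psi=1$ away from $o$. The maximum principle gives $\psi\ge0$, and hence $\psi\ge1/d$ away from $o$. Write $Z=M-u$ with $u(o)=0$, and consider the box

$$
u_0\le u(s)\le K\lambda\psi(s)\quad(s\ne o),\qquad
\tfrac34af_0\le(1-\gamma)M\le2a\max f_o .
$$

Since $f_o(1)\ge f_0$, Eq. (S6) lets us fix $u_0>0$ so that, throughout the box,

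$$
\nu(s)\le\eta\quad(s\ne o),\qquad\nu(o)\ge\tfrac12,\qquad f_o(\nu(o))\ge\tfrac78f_0 .
$$

Also $b\ge-Ca$, with $C$ independent of $K$. Choose $K>\max(du_0,d/\gamma)$ large, and then $C_2$ large. The signs of $F=\nu b+\kappa Lu$ are as follows.

- If $u(s)=K\lambda\psi(s)$, then $(Lu)(s)\ge K\lambda$ and $\nu(s)\le C\kappa/a$. Thus $F(s)\ge\kappa(K\lambda-C)>0$.
- If $u(s)=u_0$, then $(Lu)(s)\le du_0$, $\nu(s)\ge c$ and $b(s)\le-af_0/4+u_0$. Thus $F(s)<0$.
- On the lower face for $M$, we have $b(o)\ge af_0/8-C$ and $(Lu)(o)\ge-CK\lambda$. Thus $F(o)>0$.
- On the upper face for $M$, we have $b(o)<0$ and $(Lu)(o)\le0$. Thus $F(o)<0$.

Hence $F$ has a zero in the box. ∎

### d. Global convergence of the coupled dynamics

**Assumption 2.** *The reward is bounded. For strictly positive densities, $\beta r(s;\mu)=\partial G/\partial\mu(s)$, where $G$ is $C^3$ near the set of such densities. Moreover, $0\le\kappa\le1$ and $\alpha+Dd\le1$.*

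Every bounded local reward that is $C^2$ on $(0,1)$ has this form. In this section, constants depend only on the graph, $\gamma$, $\beta$ and $r$, unless stated otherwise.

**Lemma 2.** *Under Assumption 2, there are constants $B,m>0$ such that, for all sufficiently small $\varepsilon$, every trajectory eventually remains in*

$$
\mathcal K=\{(Z,\mu):\|Z\|_\infty\le B,\ \min\mu\ge m\}.
$$

*Every state with $b=0$ and $\mu=\nu[Z]$ is interior to $\mathcal K$.*

*Proof.* Put $B_0=\beta\sup|r|/(1-\gamma)$ and $B=B_0+1$. The value $Z^+(s)$ is a convex combination of values of $Z$ and of $\beta r(s;\mu)+\ell(s)$, the latter with weight $\alpha\mu(s)$. Hence

$$
(\|Z^+\|_\infty-B_0)_+\le\big(1-\alpha(1-\gamma)\min\mu\big)(\|Z\|_\infty-B_0)_+ .
$$

Each trajectory is therefore bounded, so its transition probabilities along edges and loops are bounded below. Thus $\inf_{t\ge n}\min\mu_t>0$, and eventually $\|Z_t\|_\infty\le B$.

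From then on, each edge has transition probability at least $\varepsilon e^{-2B}$. Each loop has probability at least $1-\bar\varepsilon$, where we take $\bar\varepsilon=d\varepsilon e^{2B}\le1/2$. In $T=\lceil n/\bar\varepsilon\rceil$ steps, the transition probability between vertices at distance $j<n$ is at least

$$
\binom Tj(\varepsilon e^{-2B})^j(1-\bar\varepsilon)^T\ge(de^{4B})^{-n}e^{-2n-1}=:2m .
$$

This bounds both the later densities and $\nu[Z]$ from below. Finally, $b=0$ implies $\|Z\|_\infty\le B_0$. ∎

**Proposition 4 (Global convergence).** *Under Assumption 2, there is $c_0>0$ with the following property. Suppose that either*

*(F) $\varepsilon\le c_0\alpha$, or*

*(I) $\varepsilon\le c_0$, and the reward is local with positive derivative on $(0,1)$.*

*Then:*

*(i) Every trajectory satisfies Eq. (5) for some $t_0$.*

*(ii) If $D=0$, every limit point gives an exact Nash equilibrium. If $r$ is also real analytic at strictly positive densities, every trajectory converges.*

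*(iii) Suppose that $0$ is a regular value of $Z\mapsto b(Z,\nu[Z])$. There is $\kappa_0>0$, depending also on $\alpha$ and $\varepsilon$, such that for $0<\kappa\le\kappa_0$ every trajectory converges to a stationary state with $\delta\le C\kappa^2$.*

Adding an exogenous signal $g(s)$ to the reward shifts the map in (iii) by $\beta g$. By Sard's theorem, the hypothesis of (iii) holds for almost every $g\in\mathbb R^{\mathcal S}$.

The proof uses the function

$$
E(Z,\mu)=(1-\gamma)\langle\mu,\log\mu\rangle+(1+\gamma)\langle\mu,\gamma Z-\ell\rangle-2\gamma G(\mu).
$$

Its supremum over $Z$ is a discrete counterpart of the free energy in Ref. [11], with the Donsker–Varadhan functional replacing Fisher information.

*Proof.* Consider a step with both endpoints in $\mathcal K$, and let $\Delta$ denote the change over this step. Write

$$
v=\Delta\mu,\quad w=\Delta Z,\quad x=\|\mu-\nu\|,\quad\rho^2=x^2+\|b\|^2,\quad\tau=\min(\alpha,\varepsilon).
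$$

We construct a $C^2$ function $\mathcal L$, independent of $D$ and with $|\mathcal L|\le C$ on $\mathcal K$, such that

$$
\Delta\mathcal L\le-c\tau\rho^2+C\tau\kappa^2 . \tag{S10}
$$

*Estimates common to both cases.* Put $H=\mu/\nu$. By reversibility,

$$
v(s)=\sum_{s'}\nu(s)\pi(s'|s)[H(s')-H(s)].
$$

On $\mathcal K$, the symmetric weights $\nu(s)\pi(s'|s)$ lie between $c\varepsilon$ and $C\varepsilon$ on edges, and $c\le H\le C$. Thus $\|v\|\le C\varepsilon x$. Since the graph is connected and $\langle\nu,H\rangle=1$,

$$
\langle\log H,v\rangle=-\frac12\sum_{s,s'}\nu(s)\pi(s'|s)[H(s')-H(s)]\log\frac{H(s')}{H(s)}\le-c\varepsilon x^2 .
$$

Differentiating $E$ and using Eq. (1) gives

$$
\nabla_\mu E=(1-\gamma)\log H-2\gamma b+\text{const}\cdot\mathbf 1,\qquad
\nabla_ZE=-\gamma(1+\gamma)v . \tag{S11}
$$

Since $E$ is concave in $Z$, updating $Z$ first increases $E$ by at most $C\|v\|\|w\|$. Taylor expansion for the subsequent update of $\mu$ gives

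$$
\Delta E\le-c\varepsilon x^2-2\gamma\langle b,v\rangle+C\|v\|(\|v\|+\|w\|). \tag{S12}
$$

Next put $y=Z-\ell$, so that $b=\beta r-y$. The Jacobian of $y$ is $I-\gamma\pi=(1-\gamma)I+O(\varepsilon)$. Therefore

$$
\|w\|\le C\alpha(\|b\|+\kappa),\qquad
\Delta y=\alpha(1-\gamma)\mu b+O(\varepsilon\alpha\|b\|+\alpha\kappa). \tag{S13}
$$

*Case (F).* We have $\Delta b=-\Delta y+O(\|v\|)$. For small $\varepsilon$, this gives $\|b^+\|\le(1-c\alpha)\|b\|+C(\varepsilon x+\alpha\kappa)$. By convexity of the square,

$$
\Delta\|b\|^2\le-c\alpha\|b\|^2+C(\varepsilon^2x^2/\alpha+\alpha\kappa^2).
$$

Young's inequality in Eq. (S12) gives $\Delta E\le-c\varepsilon x^2+C\varepsilon(\|b\|^2+\kappa^2)$. For $\mathcal L=E+K(\varepsilon/\alpha)\|b\|^2$, we obtain

$$
\Delta\mathcal L\le-\varepsilon\Big(c-CK\frac{\varepsilon^2}{\alpha^2}\Big)x^2-\varepsilon(cK-C)\|b\|^2+C(1+K)\varepsilon\kappa^2 .
$$

Fix $K$ large. Equation (S10) then holds whenever $\varepsilon\le c_F\alpha$, for a sufficiently small constant $c_F\le1$.

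*Case (I).* By the preceding case, we may assume $\alpha<\varepsilon/c_F$. Thus $\alpha\le C\tau$, and $\alpha$ is small when $c_0$ is small.

Write $\beta r(s;\mu)=\phi_s(\mu(s))$. Extend $\phi_s$ from $[m/2,1-m/2]$ to a $C^2$ function on $\mathbb R$ whose derivative lies between two positive constants. Define

$$
\Omega=\sum_s\int_{\phi_s^{-1}(y(s))}^{\mu(s)}[\phi_s(z)-y(s)]\,dz .
$$

As a function of $(\mu,y)$, it has bounded second derivatives, and

$$
\frac{\partial\Omega}{\partial\mu(s)}=b(s),\qquad
\frac{\partial\Omega}{\partial y(s)}=\phi_s^{-1}(y(s))-\mu(s)=-\omega_sb(s),\qquad c\le\omega_s\le C .
$$

Taylor expansion, Eq. (S13) and Young's inequality give

$$
\Delta\Omega\le\langle b,v\rangle-c\alpha\|b\|^2+C\alpha\kappa^2+C(\|v\|^2+\|w\|^2).
$$

Take $\mathcal L=E+2\gamma\Omega$. The terms $\langle b,v\rangle$ cancel. The quadratic remainders are at most $C\varepsilon^2x^2+C\alpha^2(\|b\|^2+\kappa^2)$ and are absorbed for small $c_0$. This proves Eq. (S10).

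(i) Choose $t_0$ by Lemma 2, sum Eq. (S10), and use $\delta\le C\|b\|^2$ from Prop. 1.

In the rest of the proof, constants may also depend on $\alpha$ and $\varepsilon$. We write $X=(Z,\mu)$ and differentiate within the affine space $\sum_s\mu(s)=1$. Equation (S11) gives $\|\nabla\mathcal L\|\le C\rho$ in both cases.

(ii) For $D=0$, Eq. (S10) gives $\rho_t\to0$. Every limit point $\hat X$ thus satisfies the Bellman equation and population consistency, so it is an exact equilibrium.

For analytic $r$ we use the standard Łojasiewicz argument [14]. The function $\mathcal L$ is analytic near $\hat X$. Hence $|\mathcal L-\mathcal L(\hat X)|^{1-\vartheta}\le C\|\nabla\mathcal L\|$ in a neighborhood of $\hat X$, for some $\vartheta\in(0,1)$.

Put $\Lambda_t=\mathcal L(X_t)-\mathcal L(\hat X)$, which decreases to zero for $t\ge t_0$. If it vanishes at some time, the trajectory is stationary from then on. Otherwise, within this neighborhood,

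$$
\Lambda_t^\vartheta-\Lambda_{t+1}^\vartheta\ge\vartheta\Lambda_t^{\vartheta-1}(\Lambda_t-\Lambda_{t+1})\ge c\rho_t\ge c\|X_{t+1}-X_t\| .
$$

Sum from a late time at which $X_t$ is close to $\hat X$. The trajectory cannot leave the neighborhood and has finite length, so it converges.

(iii) By hypothesis, $X\mapsto(\mu-\nu,b)$ has injective derivative at each zero of $\rho$. These zeros are therefore finite in number. On $\mathcal K$, $\rho$ is at least a constant times the distance to them.

Let $P$ be the Jacobian of the $D=0$ dynamics at such a zero $\hat X$, and let $Q$ be the Hessian form of $\mathcal L$ there. Expanding Eq. (S10) with $\kappa=0$ to second order gives

$$
Q(Pz)-Q(z)\le-c\|z\|^2\quad\text{for all }z. \tag{S14}
$$

Thus $I-P$ is invertible, and $\hat X$ continues to a fixed point $\hat X_\kappa$ for small $\kappa$.

Equation (S14) persists, with a smaller constant, for matrices near $P$. Averaging the Jacobian along segments, we find a ball around $\hat X$, independent of small $\kappa$, on which

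$$
Q(X^+-\hat X_\kappa)-Q(X-\hat X_\kappa)\le-c\|X-\hat X_\kappa\|^2 .
$$

By summation, any trajectory that remains in this ball converges to $\hat X_\kappa$. Choose the balls disjoint and so small that no single step joins two of them.

It remains to show that every trajectory ends in one ball. Let $\mathcal U=\{X\in\mathcal K:\rho\le C'\kappa\}$ with $C'$ large. Outside $\mathcal U$, Eq. (S10) gives $\Delta\mathcal L\le-c\rho^2$. Since $\mathcal L$ is bounded, every trajectory visits $\mathcal U$ infinitely often. Each visit lies within $O(\kappa)$ of some zero $\hat X$, and there $\mathcal L=\mathcal L(\hat X)+O(\kappa^2)$.

Consider consecutive visits, near $\hat X$ and $\hat X'$. If the trajectory stays in the balls between them, then $\hat X'=\hat X$. Otherwise it passes a point with $\rho\ge c$, and

$$
\mathcal L(\hat X')\le\mathcal L(\hat X)-c+O(\kappa^2)<\mathcal L(\hat X).
$$

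The second alternative can occur only finitely often, so the trajectory converges. At its limit $\mu b=\kappa LZ$, and Eq. (S2) gives $\delta\le C\kappa^2$. ∎

### e. Failure of convergence under slow cue modulation

**Proposition 5 (Nonconvergence with a unique equilibrium).** *On the two-vertex graph, let $D=0$ and*

$$
\beta r(1;\mu)=1+a\mu(1),\qquad\beta r(2;\mu)=a(1-\mu(2)),
$$

*where $a$ is sufficiently large in terms of $\gamma$. The game is Lasry–Lions monotone and has a unique equilibrium. For every $\varepsilon\in(0,1/4]$ and all sufficiently small $\alpha$, the density $\mu_t$ fails to converge for almost every initial state.*

*Proof.* On the simplex, $\beta r=(1,0)^\top+a\mu(1)\mathbf 1$. Hence $\langle\mu-\mu',r(\cdot;\mu)-r(\cdot;\mu')\rangle=0$, which is monotonicity with equality. The density changes only a common additive reward, so the optimal policy $\hat\pi$ is independent of $\mu$. There is therefore a unique equilibrium state $(\hat Z,\hat\mu)$.

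Put $z=\hat Z(1)-\hat Z(2)$. The Bellman equation gives $|z-1|\le\gamma|z|$, so $(1+\gamma)^{-1}\le z\le(1-\gamma)^{-1}$. By Eq. (1),

$$
\nu(1)-\nu(2)=\frac{(1-\varepsilon)\sinh\gamma z}{(1-\varepsilon)\cosh\gamma z+\varepsilon}.
$$

This difference and $\nu'=d\nu(1)/dz$ have positive lower bounds depending only on $\gamma$.

The Jacobian of $Z\mapsto\nu\,b(Z,\nu)$ at $\hat Z$ is

$$
J=\operatorname{diag}(\hat\mu)\big[a\nu'\,\mathbf 1\,(1,-1)-(I-\gamma\hat\pi)\big].
$$

Its trace is at least $a\nu'(\hat\mu(1)-\hat\mu(2))-1$, which is positive for large $a$. Since $(1,-1)(I-\gamma\hat\pi)^{-1}\mathbf 1=0$, the matrix determinant lemma gives

$$
\det J=\hat\mu(1)\hat\mu(2)\det(I-\gamma\hat\pi)>0 .
$$

Both eigenvalues $j_\pm$ of $J$ thus have positive real part.

Let $\sigma=\det\hat\pi\in(0,1)$ be the second eigenvalue of $\hat\pi$. In the coordinates $(\mu(1)-\nu[Z](1),\,Z)$, the Jacobian of Eq. (2) at the equilibrium is

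$$
\begin{pmatrix}\sigma+O(\alpha)&O(\alpha)\\O(\alpha)&I+\alpha J\end{pmatrix}.
$$

Its eigenvalues are $\sigma+O(\alpha)$ and $1+\alpha j_\pm+o(\alpha)$. For small $\alpha$, the equilibrium is therefore hyperbolic, with a one-dimensional local stable manifold.

The update map is analytic and its Jacobian determinant is not identically zero, so preimages of null sets are null. The initial states converging to the equilibrium lie in a countable union of preimages of the local stable manifold. They form a null set.

Finally, suppose $\mu_t\to\mu$. Then $\mu>0$, as in the proof of Lemma 2. Let $Z^*$ solve $b(Z^*,\mu)=0$. Since $\ell$ is $\gamma$-Lipschitz in the maximum norm,

$$
\|Z_{t+1}-Z^*\|_\infty\le\big(1-\alpha(1-\gamma)\min\mu_t\big)\|Z_t-Z^*\|_\infty+o(1).
$$

Thus $Z_t\to Z^*$ and $\mu=\mu\pi[Z^*]$. The trajectory converges to the unique equilibrium, so its initial state belongs to the null set above. ∎
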